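# Exact Excitation Conditions for Adaptive Gradient Algorithms in Bounded Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The paper determines the regressor sequences for which some choice of step-sizes makes the instantaneous-gradient recursion converge to the true weight vector under every bounded noise sequence. The setting is deterministic, the filter length is finite, and the step-sizes are designed with knowledge of all the regressors. When the normalized step-sizes may range over $[0,2]$, the necessary and sufficient condition is that every weight trajectory of finite length that produces a bounded output tends to zero. The three values 0, 1, and 2 then suffice. Neither data-dependent step-sizes in $[0,2]$ nor uniformly stable matrix step-sizes succeed for any other regressors. Step-sizes bounded away from 2 are shown to be no more powerful than discarding data and projecting on the rest. For two taps, the two ranges lead to explicit and different conditions on the angles between regressors.**

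## I. Introduction

When the measurement noise does not vanish, filters of the least-mean-squares (LMS) family are normally expected to reach only a neighborhood of the true weight vector. Sayed and Rupp [1, Sec. V-A] exhibited an exception. In their example, the regressors cycle through the coordinate axes with growing norms, the step-sizes are summable, and an error-energy bound forces exact convergence under any bounded noise. The example suggests a question that does not appear to have been posed: *for which regressors can the step-sizes be chosen so that this happens?*

The convergence results known to us start from a prescribed step-size rule. The deterministic theorems of [1]–[3] assume persistent excitation. That assumption has been weakened for stochastic noise [4] and for noise-free gradient flows [5], and the sequences for which the noise-free projection algorithm converges are characterized in [6]. Dead-zone and set-membership rules [7], [8] handle bounded noise by adapting the step-size to the data. These works do not decide whether a failure to converge is due to the particular rule or is shared by all rules.

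This paper settles that question for normalized step-sizes in the full nonexpansive range $[0,2]$ and for every finite filter length. Suitable step-sizes exist exactly when *some* estimator, of any form, can recover the limit of a weight vector whose total drift is finite. In this sense, scalar step-sizes lose nothing against uniformly stable matrix step-sizes. The result rests on a finite-horizon bound whose constants are polynomial in the filter length. The step-sizes depend on future regressors, and we show that this cannot be avoided in general.

The main proof borrows the Steiner point of a value function from work on convex body chasing [9]–[11]. Here the device is applied on a space of matrices, where its symmetry under reflections turns a failure of all step-sizes into a single obstructing trajectory.

### A. Notation

The data are real or complex, and $*$ denotes conjugate transposition. The regressors $u_i$ are row vectors with $M\ge2$ entries, and all other vectors are columns. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The *length* of a finite or infinite sequence of vectors $g_i$ is $\sum_i\|g_i-g_{i-1}\|$.

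## II. The Gradient Recursion

We study the recursion

$$w_i=w_{i-1}+\mu(i)u_i^*[d(i)-u_iw_{i-1}],\qquad i\ge0. \tag{1}$$

A zero regressor has no effect on (1), so we assume $u_i\neq0$. Define

$$\alpha(i)=\mu(i)\|u_i\|^2,\qquad a_i=u_i^*/\|u_i\|,\qquad T_i=I-\alpha(i)a_ia_i^*,$$

and let $\Phi(m,n)=T_m\cdots T_{n+1}$, with $\Phi(n,n)=I$. We take $0\le\alpha(i)\le2$, which is the range in which $\|T_i\|\le1$. Three values play a special role:

- $\alpha(i)=0$ discards the measurement.
- $\alpha(i)=1$ gives the projection $P_i=I-a_ia_i^*$.
- $\alpha(i)=2$ gives the reflection $R_i=I-2a_ia_i^*$.

### A. The Data Model

The measurements satisfy $d(i)=u_iw+v(i)$. Fix an envelope $\beta(i)\ge0$, and call a sequence $v$ *admissible* if there is a constant $c$ such that $|v(i)|\le c\beta(i)$ for all sufficiently large $i$. The choice $\beta\equiv1$ gives all bounded sequences. The choice $\beta\equiv0$ gives data that are eventually noise-free. Put

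$$\epsilon(i)=\beta(i)/\|u_i\|.$$

The weight error $\tilde w_i=w-w_i$ obeys

$$\tilde w_i=T_i\tilde w_{i-1}-\mu(i)u_i^*v(i). \tag{2}$$

The last term has norm at most $\alpha(i)\epsilon(i)$ when $|v(i)|\le\beta(i)$.

A *schedule* is a sequence $\alpha(i)\in[0,2]$ that may depend on all the regressors and on the envelope, but not on the measurements. It is *consistent* if $w_i\to w$ for every $w$, every $w_{-1}$, and every admissible $v$. A consistent schedule satisfies

$$\lim_{m\to\infty}\Phi(m,n)=0\quad\text{for every } n. \tag{3}$$

To see this, take $\tilde w_{-1}=x$, with $v(i)=-u_ix$ for $i\le n$ and $v(i)=0$ afterwards. Then $\tilde w_m=\Phi(m,n)x$ for $m\ge n$.

We address three issues:

1) How small the step-sizes can make the error over a finite interval (Theorem 1).
2) When a consistent schedule exists (Theorem 2), and whether matrix step-sizes help (Theorem 4).
3) What changes when $\alpha(i)$ is kept away from 2, as it is in [1] (Theorem 3).

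## III. Finite-Horizon Error Bounds

We begin with an obstruction. Let $g_i$ be any vectors, and suppose that the noise is $v(i)=-u_ig_i$. Then (2) becomes

$$\tilde w_i-g_i=T_i(\tilde w_{i-1}-g_i). \tag{4}$$

If $\tilde w_n=g_{n+1}$, it follows that

$$\|\tilde w_m-g_m\|\le\sum_{i=n+2}^{m}\|g_i-g_{i-1}\|, \tag{5}$$

however the step-sizes are selected. Thus the error is trapped near any short trajectory whose output can pass for noise.

Given $K>0$, define a *tour* of the interval $n<i\le m$ to be a sequence of unit vectors $g_i$ with

$$|u_ig_i|\le K\beta(i),\qquad\text{that is,}\qquad |a_i^*g_i|\le K\epsilon(i). \tag{6}$$

Tours exist because $M\ge2$. Let $\Lambda_K(n,m)$ be the length of a shortest one. The next lemma, proved in Appendix A, shows that short tours are the only obstruction.

*Lemma 1:* If $\Lambda_K(n,m)>576M^{9/2}$, then there are $\alpha(i)\in\{0,1,2\}$, $n<i\le m$, such that

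$$\|\Phi(m,n)\|\le\frac12,\qquad \sum_{i=n+1}^m\alpha(i)\epsilon(i)\le\frac{384M^{9/2}}{K}.$$

To apply the lemma to a long interval, cut off successive subintervals, ending each one as soon as its shortest tour is longer than $576M^{9/2}$. Suppose that $r$ subintervals are completed. Each of them without its last index has a tour of length at most $576M^{9/2}$, and so does the remainder. Any two unit vectors are within distance 2 of each other. Joining these tours therefore gives

$$\Lambda_K(n,m)\le(r+1)C_M,\qquad C_M=580M^{9/2}.$$

Use Lemma 1 on each completed subinterval and discard the remainder. If $|v|\le\beta$, each completed subinterval takes an error of norm $e$ to one of norm at most $e/2+C_M/K$. Together with (5), applied to a shortest tour divided by $K$, this proves the following.

*Theorem 1:* Let $\Lambda=\Lambda_K(n,m)$.

1) There exist $\alpha(i)\in\{0,1,2\}$, independent of the measurements, such that for every $\tilde w_n$ and every noise with $|v(i)|\le\beta(i)$,

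$$\|\tilde w_m\|\le 2^{\,1-\Lambda/C_M}\|\tilde w_n\|+\frac{2C_M}{K}. \tag{7}$$

2) There exist an initial error with $\|\tilde w_n\|=1/K$ and a noise with $|v(i)|\le\beta(i)$ such that every choice of $\alpha(i)\in[0,2]$ gives

$$\|\tilde w_m\|\ge\frac{1-\Lambda}{K}. \tag{8}$$

### A. Interpretation

One geometric quantity governs both bounds. A tour of length at most $1/2$ rules out any guaranteed accuracy better than $1/(2K)$. If all tours are long enough, accuracy of order $C_M/K$ is attainable.

The role of reflections is easiest to see in the real plane. When the regressor turns through a small angle $\phi$, successive projections shrink the error by $\cos\phi$, a second-order effect. Two reflections instead rotate it by $2\phi$, a first-order effect. Such rotations can be accumulated until a single projection removes the error. The same mechanism underlies Grover's search algorithm [12]. Lemma 1 shows that it can be organized for arbitrary regressors in any finite dimension.

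## IV. Necessary and Sufficient Convergence Conditions

Call an infinite sequence $g_i$ a *hidden drift* if it has finite length and the sequence $u_ig_i$ is admissible. Every hidden drift converges. The excitation condition that we need is

$$\textit{every hidden drift converges to zero.} \tag{H}$$

*Theorem 2:* For any regressors and any envelope, the following are equivalent.

1) Condition (H) holds.
2) There is a consistent schedule with $\alpha(i)\in\{0,1,2\}$ and $\sum_i\alpha(i)\epsilon(i)<\infty$.
3) For every $w$, $w_{-1}$, and admissible $v$, there are $\alpha(i)\in[0,2]$, possibly depending on all three, for which $w_i\to w$.
4) Some function of the entire measurement sequence returns $\lim w_i^o$ whenever $d(i)=u_iw_i^o+v(i)$, with $w_i^o$ of finite length and $v$ admissible.

*Proof:* Assume (H), and fix $n$ and $K$. We claim that $\Lambda_K(n,m)\to\infty$ as $m\to\infty$. Otherwise this nondecreasing sequence is bounded. Compactness of the unit sphere and a diagonal extraction then give unit vectors $g_i$, $i>n$, that satisfy (6) and have finite length. Extended arbitrarily to $i\le n$, they form a hidden drift with a nonzero limit, contrary to (H).

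We can therefore choose $-1=n_0<n_1<\cdots$ with $\Lambda_{2^k}(n_k,n_{k+1})>576M^{9/2}$. Applying Lemma 1 on each interval gives a schedule that satisfies (3) and $\sum_i\alpha(i)\epsilon(i)<\infty$. For admissible $v$, recursion (2) yields

$$\tilde w_m=\Phi(m,-1)\tilde w_{-1}+\sum_{j=0}^m\Phi(m,j)f_j,\qquad \sum_j\|f_j\|<\infty, \tag{9}$$

where $f_j=-\mu(j)u_j^*v(j)$. Since $\|\Phi(m,j)\|\le1$, dominated convergence gives $\tilde w_m\to0$. This proves 2).

Statement 2) clearly implies 3). It also implies 4). Indeed, the error $w_i^o-w_i$ satisfies (9) with the additional summable input $T_j(w_j^o-w_{j-1}^o)$, so $\lim w_i=\lim w_i^o$.

Finally, suppose that a hidden drift has limit $g_\infty\neq0$. The measurements $d\equiv0$ arise both from $w_i^o=0$ and from $w_i^o=g_i$, so 4) fails. Replace finitely many initial terms of the drift by a later term, so that its length is less than $\|g_\infty\|/2$. It remains a hidden drift. With $\tilde w_{-1}=g_0$ and $v(i)=-u_ig_i$, bound (5) gives $\liminf\|\tilde w_i\|\ge\|g_\infty\|/2$ for all step-sizes in the allowed range. Hence 3) fails as well. ∎

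Statement 3) allows the step-sizes to depend on the noise and even on $w$. Consequently, no dead-zone, set-membership, or other data-dependent rule with values in $[0,2]$ converges for all admissible noises unless a fixed schedule does.

## V. Step-Sizes Bounded Away from Two

The error-energy bounds of [1] require $\alpha(i)\le1$. We now consider, more generally, schedules with $\sup_i\alpha(i)<2$.

Convexity of $|\cdot|^2$ can be replaced here by a direct completion of squares: for scalars $t,\nu$ and $0\le\alpha<2$,

$$|(1-\alpha)t+\alpha\nu|^2\le|t|^2+\frac{\alpha}{2-\alpha}|\nu|^2.$$

Applied to the component of (2) along $a_i$, this gives an energy bound of the kind used in [1], [2]:

$$\|\tilde w_i\|^2\le\|\tilde w_{i-1}\|^2+\frac{\mu(i)|v(i)|^2}{2-\alpha(i)}. \tag{10}$$

Write $\tilde w_m$ as $\Phi(m,n)\tilde w_n$ plus the response to the noise after time $n$. Bound the latter by (10), and let first $m$ and then $n$ tend to infinity. We conclude that

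$$\sup_i\alpha(i)<2,\quad (3),\quad\text{and}\quad\sum_i\mu(i)|v(i)|^2<\infty\qquad\text{imply}\qquad\tilde w_i\to0. \tag{11}$$

This finite-energy mechanism is the one behind the example in [1]. It turns out to be available whenever any schedule in the present class is consistent.

*Theorem 3:* A consistent schedule with $\sup_i\alpha(i)<2$ exists if and only if there are indices $i_1<i_2<\cdots$ such that

$$\sum_k\epsilon(i_k)^2<\infty,\qquad \lim_{l\to\infty}P_{i_l}\cdots P_{i_k}=0\quad\text{for every }k. \tag{12}$$

In that case, the schedule with $\alpha=1$ at these indices and $\alpha=0$ elsewhere is consistent and has $\sum_i\mu(i)\beta(i)^2<\infty$.

*Proof:* Sufficiency and the last assertion follow from (11).

For necessity, let $\alpha$ be a consistent schedule with $\sup_i\alpha(i)<2$, and fix $n$ and $K$. We select indices at random. Set $X_n=I$. For $i>n$, let $\delta(i)=1$ if $\|a_i^*X_{i-1}\|\ge K\epsilon(i)$, and let $\delta(i)=0$ otherwise. Given the past, draw $\chi(i)\in\{0,1\}$ with mean $\delta(i)\alpha(i)/2$, and put

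$$X_i=(I-\chi(i)a_ia_i^*)X_{i-1}.$$

The decrease of $\|X_i\|_F^2$ at step $i$ is $\chi(i)\|a_i^*X_{i-1}\|^2$. Hence, for every realization,

$$K^2\sum_i\chi(i)\epsilon(i)^2\le\sum_i\chi(i)\|a_i^*X_{i-1}\|^2\le M. \tag{13}$$

In terms of the matrices $T_i$ of the given schedule,

$$X_i=T_iX_{i-1}+\Big[(1-\delta(i))\alpha(i)+\tfrac12\delta(i)\alpha(i)+\big(\tfrac12\delta(i)\alpha(i)-\chi(i)\big)\Big]a_ia_i^*X_{i-1}.$$

The response to $X_n$ tends to zero by (3). Consider the three inputs in turn.

- Each column of the first has the form $-\mu(i)u_i^*v(i)$ with $|v(i)|\le K\beta(i)$. By consistency, its response tends to zero for every realization.
- Each column of the second has the same form, with $\sum_i\mu(i)|v(i)|^2\le\frac14\sum_i\delta(i)\alpha(i)\|a_i^*X_{i-1}\|^2$. By (13), the right side has mean at most $M/2$. By (11), the response tends to zero almost surely.
- The third is a martingale difference sequence $Z_i$ with $\sum_iE\|Z_i\|_F^2\le M$, again by (13). Its response has mean square $\sum_{j\le m}E\|\Phi(m,j)Z_j\|_F^2$, which tends to zero by (3) and dominated convergence.

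Thus $X_m\to0$ in probability. Some realization therefore gives a finite selection of indices after $n$ whose product of projections has norm at most $1/2$, and whose sum of $\epsilon(i)^2$ is at most $M/K^2$. Concatenating such selections for $K=1,2,4,\ldots$ gives (12). ∎

### A. Two-Tap Filters

For $M=2$, both criteria become explicit. Let

$$s(i,j)=|\det[a_i\;\;a_j]|$$

be the sine of the angle between two regressors.

*Corollary 1:* Let $M=2$, and consider the requirement that some subsequence satisfy

$$\sum_k\epsilon(i_k)^p<\infty,\qquad\sum_k s(i_k,i_{k+1})^p=\infty. \tag{14}$$

A consistent schedule exists if and only if (14) holds with $p=1$. One with $\sup_i\alpha(i)<2$ exists if and only if (14) holds with $p=2$.

*Proof:* Let $b_i$ be a unit vector orthogonal to $a_i$. Then $P_i=b_ib_i^*$ and $|b_i^*b_j|^2=1-s(i,j)^2$. The squared norm of a product in (12) is thus a product of factors $1-s(i_k,i_{k+1})^2$, which settles the case $p=2$.

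For $p=1$, Cramer's rule gives

$$s(i,j)\|x\|\le|a_i^*x|+|a_j^*x|\quad\text{for all }x. \tag{15}$$

For a hidden drift and large $i,j$, it follows that

$$s(i,j)\|g_i\|\le c\,\epsilon(i)+c\,\epsilon(j)+\|g_i-g_j\|.$$

Summing along the subsequence shows that (14) implies (H).

Conversely, take the schedule in statement 2) of Theorem 2, and let the $i_k$ be the indices where it is nonzero. Then $\sum_k\epsilon(i_k)<\infty$. Choose phases so that $b_{i_k}^*b_{i_{k+1}}\ge0$, which gives $\|b_{i_{k+1}}-b_{i_k}\|\le\sqrt2\,s(i_k,i_{k+1})$. The vectors $g_i=b_{i_k}$, $i_k\le i<i_{k+1}$, satisfy $T_ig_i=g_i$. Arguing as in (5),

$$\|\Phi(m,i_k)b_{i_k}\|\ge1-\sqrt2\sum_{l\ge k}s(i_l,i_{l+1}).$$

By (3), the series must diverge. ∎

### B. Discussion and Two Examples

Let $\beta\equiv1$, write $t=i+1$, and consider

$$u_i=[\,t^{r}\quad(-1)^it^{r-q}\,],\qquad r,q>0. \tag{16}$$

Here $t^{-r}/\sqrt2\le\epsilon(i)\le t^{-r}$. Moreover, $s(i,j)\le2t^{-q}$ for $j>i$, and $s(i,i+1)\ge t^{-q}/2$.

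These bounds show that (14) fails if $r\le q$ or $pq>1$. Otherwise it holds. To verify this, take a union of disjoint intervals of indices. Choose the $k$th so that $1\le\sum t^{-pq}\le2$ over it, and place it so late that $t^{-pq}\le1/2$ and $t^{-p(r-q)}\le2^{-k}$ throughout.

If $r\le q$, the second coefficient of $w$ produces a bounded output and cannot be identified by any method. If $r>q$, then by (15), solving two consecutive equations recovers $w$ with error $O(t^{q-r})$. We obtain three different thresholds.

| Class of estimators | Convergence under all bounded noise is possible iff |
|---|---|
| Unrestricted | $q<r$ |
| Schedules with $0\le\alpha(i)\le2$ | $q<r$ and $q\le1$ |
| Schedules with $\sup\alpha(i)<2$, or with $\alpha(i)\le1$ | $q<r$ and $q\le1/2$ |

For instance, with $u_i=[\,t^3\;\;(-1)^it\,]$, both coefficients are observed with unbounded signal-to-noise ratio, yet no schedule is consistent.

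The second example shows that knowledge of future regressors is needed. Let $\beta\equiv1$ and

$$u_i=(i+1)^2[\cos\phi_i\;\;\sin\phi_i],\qquad \phi_0=0,\quad\phi_i=\phi_{i-1}\pm1/i.$$

For every choice of signs, the full sequence satisfies (14) with $p=1$, so a consistent schedule exists. Now take any rule that selects $\alpha(i)\in[0,2]$ from the regressors and measurements up to time $i$. Let $b_i=[-\sin\phi_i\;\;\cos\phi_i]^*$, $\tilde w_{-1}=b_0$, and $v\equiv0$, and draw the signs independently with equal probabilities.

We have $b_i^*\tilde w_i=b_i^*\tilde w_{i-1}$, and the conditional mean of $b_i$ given the earlier signs is $\cos(1/i)\,b_{i-1}$. Therefore

$$E\,b_i^*\tilde w_i=\prod_{j=1}^i\cos(1/j),$$

which has a positive limit. Since $\|\tilde w_i\|\le1$, the error fails to vanish for some choice of signs. Thus no causal rule with values in $[0,2]$ succeeds for all regressors satisfying (H), even without noise.

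## VI. Algorithms with Matrix Step-Sizes

Consider, as in [1, Sec. VI], the recursion

$$w_i=w_{i-1}+D_iu_i^*[d(i)-u_iw_{i-1}], \tag{17}$$

where the matrices $D_i$ do not depend on the measurements. Call (17) *uniformly stable* if all products of consecutive matrices $I-D_iu_i^*u_i$ have norm at most some constant $B$. This includes the case $D_i=\gamma(i)D$, with $D>0$, $\gamma(i)>0$, and $u_iD_iu_i^*\le1$, for which global bounds are given in [1].

Identity (4) remains valid with $T_i=I-D_iu_i^*u_i$, and so does (5) with an extra factor $B$. A hidden drift with limit $g_\infty\ne0$ can be shortened, as in the proof of Theorem 2, to length less than $\|g_\infty\|/(2B)$. It then prevents convergence. Combining this with Theorem 2 gives the following.

*Theorem 4:* A uniformly stable recursion (17) that is consistent exists if and only if (H) holds. Whenever one exists, some scalar schedule with $\alpha(i)\in\{0,1,2\}$ is also consistent.

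Uniform stability cannot be omitted. In (16) with $r>q>1$, project at each even step. At the following odd step, move within the null space of the previous regressor so as to satisfy the new equation. This has the form (17) and is consistent by (15), although (H) fails.

## VII. Concluding Remarks

The convergence observed in [1] under nonvanishing noise has an exact domain of validity. With step-sizes in $[0,2]$ designed from the regressors, it is achievable precisely when no drift of finite length and nonzero limit can pass for noise. Data-dependent step-sizes in the same range and uniformly stable matrix step-sizes do not enlarge this domain. Keeping the step-sizes away from 2 makes it strictly smaller, already for two taps.

Three matters are left open. The exponent $9/2$ in Theorem 1 has not been optimized. The schedule of Lemma 1 can be found by a finite search, but we give no efficient method for computing it. Finally, for $M\ge3$, criterion (12) is exact but still involves products of projections, and we have no counterpart of the angle condition (14).

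## Appendix A
## Proof of Lemma 1

Set

$$\eta=\frac1{12\sqrt M},\qquad\theta=\frac{K}{96M^{7/2}}.$$

For $n<i\le m$, a *word from $i$* is a choice of $\alpha(i),\ldots,\alpha(m)$ in $\{0,1,2\}$. Its product is $\Phi=T_m\cdots T_i$, and its cost $c$ is the sum of $\epsilon(j)$ over the indices with $\alpha(j)\neq0$. Note that $\sum_j\alpha(j)\epsilon(j)\le2c$ and $4M/\theta=384M^{9/2}/K$.

Suppose that the conclusion of the lemma fails. Then every word with $c\le2M/\theta$ has $\|\Phi\|>1/2$. This applies to words from any $i$, since they can be padded with zeros. We shall construct a tour of length at most $576M^{9/2}$.

**1) A value function and its mean gradient.** Regard the Hermitian matrices (symmetric matrices for real data) as a real Euclidean space with inner product $\operatorname{tr}(AB)$ and dimension $N\le M^2$. For $\|S\|_F\le\eta$, define

$$H_i(S)=\min_{\text{words from }i}\big\{\operatorname{tr}[\Phi(I+S)\Phi^*]+\theta c\big\}.$$

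Since $I+S>0$ and zeros are allowed in a word,

$$0\le H_i(S)\le H_{i+1}(S)\le M+\operatorname{tr}S\le2M. \tag{18}$$

Here $H_{m+1}(S)=M+\operatorname{tr}S$. In particular, every minimizing word has $c\le2M/\theta$, and hence $\|\Phi\|>1/2$.

The function $H_i$ is a minimum of finitely many affine functions. At almost every $S$, its gradient is $\Phi^*\Phi$ for a minimizing word. Let $G_i$ be the average of this gradient over the ball $\|S\|_F\le\eta$. Then $G_i\ge0$ and $\operatorname{tr}G_i\ge1/4$, so

$$\|G_i\|\ge\frac1{4M}. \tag{19}$$

By the divergence theorem,

$$G_i=\frac N{\eta^2}\,E[H_i(S)\,S], \tag{20}$$

where $S$ is now uniform on the sphere $\|S\|_F=\eta$. The monotonicity in (18) makes the following sum telescope:

$$\sum_{i=n+1}^{m-1}\|G_{i+1}-G_i\|_F\le\frac N\eta\,E[H_m(S)-H_{n+1}(S)]\le\frac{NM}{\eta}\le12M^{7/2}. \tag{21}$$

**2) Reflections make $a_i$ an approximate eigenvector.** If $\Phi$ is the product of a word from $i$, then so is $\Phi R_i$. The first letters 0 and 2 are exchanged, and a first letter 1 is unchanged. The cost changes by at most $\epsilon(i)$. Hence

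$$|H_i(R_iSR_i)-H_i(S)|\le\theta\epsilon(i).$$

The map $S\mapsto R_iSR_i$ is an isometric involution, so (20) gives

$$\|R_iG_iR_i-G_i\|_F\le N\theta\epsilon(i)/\eta.$$

Put $\lambda(i)=a_i^*G_ia_i$. Since $(R_iG_iR_i-G_i)a_i=-2(G_i-\lambda(i)I)a_i$, we obtain

$$\|(G_i-\lambda(i)I)a_i\|\le6M^{5/2}\theta\epsilon(i)=\frac{K\epsilon(i)}{16M}. \tag{22}$$

**3) Projections make $\lambda(i)$ small.** Let $\Phi$ be the product of a minimizing word from $i$ at $S$, and put $y=\Phi a_i$. Changing the first letter to 1 gives the product $\Phi P_i$ and increases the cost by at most $\epsilon(i)$. Write $\Phi=\Phi P_i+ya_i^*$. Minimality, together with $P_ia_i=0$, yields

$$(1+a_i^*Sa_i)\|y\|^2+2\operatorname{Re}(y^*\Phi P_iSa_i)\le\theta\epsilon(i).$$

Because $\|\Phi\|\le1$ and $\eta\le1/4$, the left side is at least

$$\tfrac34\|y\|^2-2\eta\|y\|\ge\tfrac12\|y\|^2-4\eta^2.$$

The number $\lambda(i)$ is the average of $\|y\|^2$ over the ball, so $\lambda(i)\le8\eta^2+2\theta\epsilon(i)$. Consequently,

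$$K\epsilon(i)<1\quad\text{implies}\quad\lambda(i)\le\frac1{18M}+\frac1{48M}<\frac1{8M}. \tag{23}$$

**4) Removal of the small eigenvalues.** Let $\tau=1/(16M)$, and let $F_i$ be the positive part of the Hermitian matrix $G_i-2\tau I$. By (19), $\|F_i\|\ge2\tau$. Taking the positive part is the Frobenius projection onto the convex cone of positive semidefinite matrices, and is therefore nonexpansive. By (21),

$$V:=\sum_{i=n+1}^{m-1}\|F_{i+1}-F_i\|_F\le12M^{7/2}.$$

If $K\epsilon(i)<1$, then (23) gives $\max(x-2\tau,0)\le|x-\lambda(i)|$ for all real $x$. Expanding $a_i$ in eigenvectors of $G_i$ and using (22), we find

$$\|F_ia_i\|\le\tau K\epsilon(i). \tag{24}$$

**5) Construction of the tour.** At $i=n+1$, choose a unit vector $\xi$ with $\|F_i\xi\|\ge2\tau$. Keep it as long as $\|F_i\xi\|\ge\tau$. Whenever this inequality fails, choose a new unit vector with $\|F_i\xi\|\ge2\tau$. With the current $\xi$, set

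$$g_i=F_i\xi/\|F_i\xi\|.$$

If $K\epsilon(i)<1$, then (24) gives $|a_i^*g_i|\le K\epsilon(i)$. If $K\epsilon(i)\ge1$, this inequality is automatic. Thus $g_i$ is a tour.

At a step where $\xi$ is kept, $\|g_i-g_{i-1}\|\le\|F_i-F_{i-1}\|/\tau$, because projection onto the ball of radius $\tau$ is nonexpansive. Between two successive choices of $\xi$, the matrices $F_i$ vary by more than $\tau$. Hence $\xi$ changes at most $V/\tau$ times, and each change contributes at most 2 to the length. The length of the tour is therefore at most

$$3V/\tau\le576M^{9/2}.$$

This contradicts the hypothesis of the lemma. ∎

## References

[1] A. H. Sayed and M. Rupp, "Error-energy bounds for adaptive gradient algorithms," *IEEE Trans. Signal Processing*, vol. 44, no. 8, pp. 1982–1989, 1996.

[2] M. Rupp and A. H. Sayed, "A time-domain feedback analysis of filtered-error adaptive gradient algorithms," *IEEE Trans. Signal Processing*, vol. 44, no. 6, pp. 1428–1439, 1996.

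[3] B. D. O. Anderson and C. R. Johnson, Jr., "Exponential convergence of adaptive identification and control algorithms," *Automatica*, vol. 18, pp. 1–13, 1982.

[4] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Boston, MA: Birkhäuser, 1991.

[5] N. Barabanov and R. Ortega, "On global asymptotic stability of $\dot x=-\phi(t)\phi^\top(t)x$ with $\phi$ not persistently exciting," *Syst. Control Lett.*, vol. 109, pp. 24–29, 2017.

[6] R. Haller and R. Szwarc, "Kaczmarz algorithm in Hilbert space," *Studia Math.*, vol. 169, pp. 123–132, 2005.

[7] G. C. Goodwin and K. S. Sin, *Adaptive Filtering, Prediction, and Control*. Englewood Cliffs, NJ: Prentice-Hall, 1984.

[8] S. Gollamudi, S. Nagaraj, S. Kapoor, and Y.-F. Huang, "Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size," *IEEE Signal Processing Lett.*, vol. 5, no. 5, pp. 111–114, 1998.

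[9] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2020.

[10] M. Sellke, "Chasing convex bodies optimally," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2020.

[11] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2020.

[12] L. K. Grover, "Quantum mechanics helps in searching for a needle in a haystack," *Phys. Rev. Lett.*, vol. 79, pp. 325–328, 1997.
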